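# The Value of Random Candidates in Sparse Kernel Feature Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Supervised sparse kernel methods are commonly made to run in linear time by choosing each of their $k$ kernel columns as the best of $c$ random candidates. We determine how accuracy depends on $c$. For Matérn and other elliptic kernels on the torus, Sparse Maximal Covariance (SMC) is optimal among all methods that keep $k$ out of $ck$ random columns, with constants independent of $c$ and $k$. In noisy regression, $c$ candidates improve the rate of linear kernel methods as a $c$-fold larger sample would, until the minimax rate is reached up to a logarithm. For kernels that are smooth but not elliptic, we find the exact worst-case exponents of SMC and of Sparse Maximal Alignment (SMA) for every fixed $c$. Beyond a threshold, both exponents decrease with $c$. In particular, SMC with a fixed number of candidates can be polynomially worse than both exhaustive search and blind sampling.

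**Index Terms**—Kernel methods, feature extraction, greedy algorithms, randomization, minimax rates.

## 1 Introduction

A kernel predictor built from $k$ columns of the kernel matrix costs $k$ kernel evaluations at test time. Dhanjal, Gunn, and Shawe-Taylor [1] derived two rules, SMA and SMC, that choose these columns using the labels and the deflation of Partial Least Squares. To train in linear time, they score only $c$ random columns per iteration, a device which also appears in [2]. The justification is that the best of $c$ draws lies in a high quantile of the scores.

As [1] observes, this says little when the good columns lie far in the tail. Yet that is the case in which supervision should matter most. The quantile argument also concerns a single step, and gives no bound on the final error. This paper bounds the error of the whole run.

Let $b>1$ be the decay exponent of the kernel eigenvalues. Let the target be a dense kernel expansion whose coefficient function is bounded in $L^p$, $1\le p\le2$, so that a small $p$ allows localized structure. Put $b'=b+\frac12-\frac1p$. Our main result is that, for elliptic kernels and $\ell$ noisy examples, the squared error of SMC is at most a constant times

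$$k^{-2b}+(ck)^{-2b'}+\frac{k\log\ell}{\ell}.\tag{1}$$

No method that keeps $k$ of $ck$ random columns can improve either of the first two terms, even if it sees all the columns at once and has unlimited computation. The bound does not require any individual step to be close to greedy.

Our second result shows that ellipticity cannot be dropped. Over all kernels of the same smoothness, with bounded coefficients and fixed $c\ge2$, the worst-case squared errors are $k^{-\gamma}$ up to logarithms, where

$$\gamma_{\rm SMC}=\min\Big\{2b,\ 1+\frac{2bc}{2c-1}\Big\},\qquad \gamma_{\rm SMA}=\min\Big\{2b,\ 1+\frac{2b+1}{c}\Big\}.\tag{2}$$

Section 2 reviews earlier work and Section 3 sets up the analysis. We prove (1) in Section 4 and (2) in Section 5. Section 6 concludes.

## 2 Column Selection

### 2.1 Unsupervised Selection

With $c=1$, both methods reduce to uniform Nyström sampling. Its learning rates are given in [5], and random centers are shown to be optimal for a range of Sobolev classes in [6]. The resulting estimators are linear in the labels, as are kernel ridge and kernel principal components regression. On $L^p$ Sobolev balls with $p<2$, the best rate of a linear estimator is $\ell^{-2b'/(2b'+1)}$, while the minimax rate is $\ell^{-2b/(2b+1)}$ [7], [8].

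### 2.2 Supervised Selection

With exhaustive search, SMC is orthogonal kernel matching pursuit [3] and SMA is orthogonal least squares [4]. General approximation and learning bounds for greedy methods appear in [9]. For the covariance rule, smoothness improves the squared error to $k^{-2b}$ [10], [11]. Related results hold for interpolation [12], [13] and quadrature [14]. These rates rest on a maximal or nearly maximal choice at each step.

Random candidate sets are analyzed in [15] and [16] by making each set large enough to contain such a choice. For the maximum mean discrepancy, bounds of Monte Carlo order are given in [17]. Stochastic greedy maximization of submodular functions [18] is closer in spirit, since it spreads one pass over the data across all $k$ steps. However, it guarantees a fraction of the optimal gain, which does not give a rate for the residual. That extra candidates can be harmful is known for greedy $k$-means++ [19].

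## 3 Framework

### 3.1 The Algorithms

Let $\mathbb T$ be the unit torus in $d$ dimensions. Fix an integer $s>d$ and put $b=s/d$ and $a=b-\frac12$. For $O\subset\mathbb T$ write

$$\|u\|_O^2=\int_O\big(|\nabla^su|^2+u^2\big),$$

so that $\|\cdot\|_{\mathbb T}$ is a norm on the Sobolev space $H^s$. The volume of a dyadic cube $Q$ is denoted by $|Q|$.

Labels and columns lie in a Hilbert space $\mathcal Y$ with norm $\|\cdot\|$. The columns $g_x$ are indexed by a set $\mathcal X\subset\mathbb T$ carrying a probability measure $\mu$. For a kernel $\kappa$, the column $g_x$ is $\kappa(x,\cdot)$. We treat two settings together.

- **Population.** Here $\mathcal Y=L^2(\mathbb T)$, $\mathcal X=\mathbb T$, $\mu$ is Lebesgue measure, and $y=f$. We set $L=\infty$ and $\Delta=0$.
- **Sample.** Here $\mathcal Y=\mathbb R^\ell$ with the averaged inner product. The set $\mathcal X$ has one point in each dyadic cube of volume $1/L$, where $L\le\ell$, and $\mu$ is uniform on $\mathcal X$. The labels are $y=f+\xi$ with independent $N(0,\sigma^2)$ noise. We set $\Delta=\sigma^2k\log\ell/\ell$.

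In both settings $\mu(Q)=|Q|$ whenever $|Q|\ge1/L$. A coefficient function $\beta$ defines the dense expansion $G\beta=\int\beta(x)g_x\,d\mu(x)$.

Let $\Pi_Z$ be the projection onto the span of the columns indexed by $Z$. Let $Z_j$ contain the first $j$ selected points, and write $\Pi_j=\Pi_{Z_j}$. The covariance with the labels and the length of a deflated column are

$$r_j(x)=\langle y,(I-\Pi_j)g_x\rangle,\qquad P_j(x)=\|(I-\Pi_j)g_x\|.$$

Selecting $x$ reduces the squared residual by the *gain* $r_j(x)^2/P_j(x)^2$, with $0/0=0$. Note that $r_j$ vanishes on $Z_j$.

**Algorithm 1.** For $j=0,\dots,k-1$:

1. Draw $c$ independent candidates from $\mu$.
2. Add to $Z_j$ the candidate with the largest $|r_j(x)|$ (SMC) or the largest gain (SMA).

Output $\hat f_k=\Pi_ky$.

When $\kappa(x,x)$ is constant, these are the methods of [1] followed by least squares. Training takes $O(ck^2\ell)$ operations and $ck\ell$ kernel evaluations.

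### 3.2 Smooth and Elliptic Columns

**Definition 3.1.** *The columns are* smooth *if there is a linear map $e\mapsto r[e]$ from $\mathcal Y$ to $H^s$ such that $r[e](x)=\langle e,g_x\rangle$ on $\mathcal X$ and $\|r[e]\|_{\mathbb T}\le\Lambda\|e\|$. They are* elliptic *if, in addition, every $u\in H^s$ agrees on $\mathcal X$ with some $r[e]$ for which $\|e\|\le\Lambda\|u\|_{\mathbb T}$.*

Unless stated otherwise, the constants in $\lesssim$ depend only on $s$, $d$, and $\Lambda$.

The main example is the periodic Matérn kernel of order $(s-d)/2$, whose Fourier coefficients satisfy $\hat\kappa(\omega)\asymp(1+|\omega|)^{-s}$. This covers all integer and half-integer orders. In the population setting, $r[e]=\kappa*e$ is an isomorphism from $L^2$ onto $H^s$, so the columns are elliptic. Samples are treated in Section 4.4.

### 3.3 Two Standard Estimates

The *tiles* of a dyadic cube are its dyadic subcubes $N$ levels down. By Markov's inequality for polynomials, we can fix $N=N(s,d)$ with the following property. If $Y\subset Q$ has a point in each tile of $Q$, then every polynomial of degree below $s$ is bounded on $Q$ by twice its maximum modulus on $Y$.

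**Lemma 3.2.** *Let $u\in H^s$, and let $Y\subset Q$ have one point in each tile of $Q$. Let $|\nabla^i\chi|\lesssim|Q|^{-i/d}$ on $Q$ for $0\le i\le s$. Then*

$$\sup_Q|u|\lesssim\max_Y|u|+|Q|^a\|u\|_Q,\qquad \|\chi u\|_Q\lesssim|Q|^{-a}\sup_Q|u|+\|u\|_Q.$$

**Proof.** By the Bramble–Hilbert lemma and Sobolev embedding, $u$ is uniformly within $O(|Q|^a\|u\|_Q)$ of a polynomial of degree below $s$. This gives the first bound. The second follows from the product rule and the scaled interpolation inequality

$$|Q|^{(i-s)/d}\|\nabla^iu\|_{L^2(Q)}\lesssim|Q|^{-b}\|u\|_{L^2(Q)}+\|u\|_Q.\qquad\square$$

The next lemma is a version of the determinant argument in [11], [12], and [13].

**Lemma 3.3.** *Let the columns be smooth. If the gains of some $q$ steps sum to at most $D$, then one of these steps selects a point $x$ with $|r_j(x)|\lesssim\sqrt D\,q^{-b}$.*

**Proof.** Choose a point in each tile of each dyadic cube of volume $w$. The vectors $e$ for which $r[e]$ vanishes at these points form a subspace of codimension $O(1/w)$. On this subspace $\sup|r[e]|\lesssim w^a\|e\|$. Also $\|g_x\|\lesssim1$. Hence, for each $i\ge1$, all columns lie within $O(i^{-a})$ of a subspace of dimension at most $i/2$.

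The $i$th eigenvalue of the Gram matrix of $q$ columns is therefore $O(qi^{-2a-1})$, and its determinant is at most $(Cq^{-2a})^q$. This determinant bounds the product of $P_j(x)^2$ over the $q$ steps. The product of their gains is at most $(D/q)^q$. Multiplying the two bounds gives the claim. □

## 4 Optimality of Sparse Maximal Covariance

Throughout this section, $1\le p\le2$ and $b'=b+\frac12-\frac1p$.

### 4.1 A Limit for Every Method

**Proposition 4.1.** *Consider elliptic columns in the population setting, and any random pool of $ck$ points whose distribution does not depend on the target. There is a $\beta$ with $\|\beta\|_p\le1$ such that*

$$\mathbb E\min_Z\|(I-\Pi_Z)G\beta\|^2\gtrsim k^{-2b}+(ck)^{-2b'},$$

*where $Z$ ranges over the subsets of the pool with at most $k$ points.*

**Proof.** By ellipticity, $\|(I-\Pi_Z)G\beta\|\gtrsim|\int\beta u|/\|u\|_{\mathbb T}$ for every $u$ vanishing on $Z$. Let $\psi_Q$ be a fixed smooth bump rescaled to $Q$, positive in the interior of $Q$ and zero outside. Then $\int\psi_Q\asymp|Q|$ and $\|\psi_Q\|_{\mathbb T}\asymp|Q|^{-a}$.

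For the first term, divide $\mathbb T$ into between $2k$ and $2^{d+1}k$ equal dyadic cubes. Take $\beta=1$, and let $u$ be the sum of $\psi_Q$ over the cubes missed by $Z$. Then $\int u\gtrsim1$ and $\|u\|_{\mathbb T}\lesssim k^b$.

For the second, use between $2ck$ and $2^{d+1}ck$ cubes. The pool misses some fixed cube $Q$ with probability at least $1/2$. Take $\beta=|Q|^{-1/p}1_Q$ and $u=\psi_Q$. The worse of the two targets gives the claim. □

### 4.2 An Adaptive Partition

The upper bound uses a partition of the Birman–Solomyak type [20]. It appears only in the proof, and the algorithm does not know it.

Let $A=\|\beta\|_{L^p(\mu)}$ and $m=|\beta|\mu$. Fix $\tau>0$ and a dyadic volume $v$ with $2^{Nd}/L\le v\le8^{-d}$. Starting from $\mathbb T$, split a cube $Q$ if its side exceeds $1/8$, or if

$$|Q|>v\quad\text{and}\quad m(3Q)\,|Q|^{2a}>\tau.\tag{3}$$

Here $3Q$ is the closed concentric cube of three times the side. The final cubes are the *cells* of the partition $\mathcal P(\tau,v)$.

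**Lemma 4.2.** *The sides of touching cells differ by a factor of at most two. There are $O(1+(A/\tau)^{1/(2b)})$ cells, and*

$$\sum_Qm(Q)^2|Q|^{2a}\le\tau A+A^2v^{2b'},\qquad\sum_Q|Q|^{-2a}\lesssim1+A/\tau.\tag{4}$$

**Proof.** Suppose that a cell $Q$ touches a cell $R$ of at least four times its side. The parent of $Q$ satisfies (3), and its triple lies in $3R$. Thus $R$ satisfies (3), a contradiction.

At most $\min\{1/w,\,CAw^{2a}/\tau\}$ cubes of volume $w$ satisfy (3). Summing over $w$ gives the count.

Each cell has $m(Q)|Q|^{2a}\le\tau$ or $|Q|=v$. In the latter case, $m(Q)\le v^{1-1/p}\|\beta1_Q\|_p$. Since $p\le2$, the first bound in (4) follows.

For the second bound, go through the cubes satisfying (3) in increasing order of size. Keep a cube if its triple is disjoint from the triples of those already kept. Otherwise, charge it to a kept cube whose triple meets its own. A kept cube is charged for $O(1)$ cubes of each equal or larger size, and the values $|Q|^{-2a}$ decrease geometrically with size. The total is therefore at most a constant times $\sum_{\rm kept}m(3Q)/\tau\le A/\tau$. All but $O(1)$ cells are children of cubes satisfying (3). □

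### 4.3 The Error Bound

**Theorem 4.3.** *Let the columns be elliptic and let $ck\le L$. Fix any $f\in\mathcal Y$ and any $\beta\in L^p(\mu)$. Then SMC satisfies*

$$\mathbb E\|\hat f_k-f\|^2\lesssim\|f-G\beta\|^2+\|\beta\|_p^2\big(k^{-2b}+(ck)^{-2b'}\big)+\Delta.$$

*The expectation is over the candidates. In the sample setting, the bound holds with probability at least $1-1/\ell$ over the noise.*

The idea is as follows. If the error barely falls over many steps, then the covariance function barely moves in $H^s$. Ellipticity forces a fixed share of its energy to lie near tiles on which the covariance is large everywhere. Such a tile is soon sampled, and can never be of this kind again. So the energy has to move, and the error has to fall.

**Proof.** Put

$$E_j=\|(I-\Pi_j)f\|^2,\qquad B(n)=\|f-G\beta\|^2+A^2n^{-2b}+A^2(cn)^{-2b'}+\Delta.$$

Since $\|\hat f_k-f\|^2=E_k+\|\Pi_k\xi\|^2$, the first bound in (5) below reduces the theorem to $\mathbb EE_k\lesssim B(k)$. This is immediate if $A=0$, so let $A>0$.

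*Step 1: Removing the noise.* Consider the partitions $\mathcal P(\tau,v)$ with $\tau=2^iAk^{-2b}$, $i\ge0$. Each has $O(k)$ cells. In the sample setting there are $O(\log^2\ell)$ distinct ones. For each, fix a set $V\subset\mathcal X$ with one point in every tile of every cell.

Gaussian and chi-square tail bounds, with a union bound, give with probability at least $1-1/\ell$

$$\|\Pi_Z\xi\|^2\lesssim\Delta,\qquad|\langle\xi,(I-\Pi_V)g_x\rangle|\lesssim\sqrt{\Delta/k}\,\|(I-\Pi_V)g_x\|.\tag{5}$$

This holds for all $Z\subset\mathcal X$ of size $O(k)$, all these $V$, and all $x\in\mathcal X$. Fix such a $\xi$.

Given a partition and a step $j$, put $\Pi'=\Pi_{V\cup Z_j}$ and

$$z_j=(I-\Pi_j)f+(\Pi'-\Pi_j)\xi,\qquad u_j=r[z_j].$$

The function $u_j$ vanishes on $Z_j$. On $\mathcal X$,

$$r_j(x)-u_j(x)=\langle\xi,(I-\Pi_V)g_x\rangle-r[\xi'](x),\qquad\xi'=(\Pi'-\Pi_V)\xi.$$

Lemma 3.2 gives $\|(I-\Pi_V)g_x\|\lesssim|Q|^a$ for $x$ in a cell $Q$. It also applies to $r[\xi']$, which vanishes on $V$. With $\omega_Q=\sqrt{\Delta/k}+\|r[\xi']\|_Q$, we obtain

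$$|r_j-u_j|\lesssim|Q|^a\omega_Q\ \text{ on }Q\cap\mathcal X,\qquad\sum_Q\omega_Q^2\lesssim\Delta.\tag{6}$$

In the population setting, $u_j=r_j$ and $\omega_Q=0$.

*Step 2: A window of steps.* Condition on the run up to time $t$, and consider the next $n$ steps, where $n\ge n_0$ and $t+n\le k$. Write $E=E_t$ and $D=E_t-E_{t+n}$. We claim that, for suitable constants $n_0$, $H$, and $\eta\in(0,1)$,

$$E\ge HB(n)\quad\Longrightarrow\quad\mathbb ED\ge\eta E.\tag{7}$$

Assume the left side. Let $\tau$ be the smallest number $2^iAk^{-2b}$ that exceeds $C_0\sqrt E\,n^{-b}$, where $C_0\ge1$. Since $\sqrt E\ge An^{-b}$, we have $i\ge0$ and $\tau\asymp\sqrt E\,n^{-b}$. Let $v$ be the smallest dyadic volume that is at least $M/(cn)$, and use the partition $\mathcal P(\tau,v)$. The constants are chosen in the order $C_0$, then $M$, then $H$ and $n_0$. For large $M$ and $n_0$, the volume $v$ is admissible because $cn\le L$. We have

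$$\tau A\lesssim E/\sqrt H,\qquad\tau^2\lesssim En^{-2b},\qquad A^2v^{2b'}\lesssim M^{2b}E/H.\tag{8}$$

Call $x\in\mathcal X$ *active* at step $j$ if $|r_j(x)|>\tau$. Call a tile active if all of its points in $\mathcal X$ are active. A cell is *bad* if it has an active tile, and *good* otherwise. Let $O_j$ be the union of the bad cells and the cells touching them. A step is *quiet* if the active set has measure at most $1/c$.

*Step 3: Bad cells are short-lived.* By (5), the gains in the window sum to at most $3E$ when $H$ is large. By Lemma 3.3, we can fix $C_0$ so that at most $n/4$ steps select an active point. A step that is not quiet selects an active point with probability at least $1-(1-1/c)^c\ge1/2$. Hence the expected number of quiet steps is at least $n/2$.

At a quiet step, an active tile $S$ receives the selected point if one candidate falls in $S$ and all the others are inactive. This has probability at least $c|S|(1-1/c)^{c-1}\ge c|S|/3$. Once $S$ contains a selected point, it is never active again. Thus $S$ is active in at most $3/(c|S|)\lesssim n/M$ quiet steps on average.

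Let $u_*=r[(I-\Pi_t)f]$. This function and the partition are fixed at the start of the window, and each cell touches $O(1)$ others. Therefore

$$\mathbb E\sum_{j\ \rm quiet}\|u_*\|_{O_j}^2\lesssim nE/M.\tag{9}$$

*Step 4: The error is carried by the bad cells.* Fix any step $j$ of the window. We have $\|z_j\|^2\lesssim E$. Expanding $\langle z_j,f\rangle$ and using $\Delta+\|f-G\beta\|^2\le E/H$ gives

$$E_j\le\int\beta u_j\,d\mu+CE/\sqrt H.\tag{10}$$

Every tile of a good cell $Q$ contains an inactive point. By (6) and Lemma 3.2,

$$\sup_Q|u_j|\lesssim\tau+|Q|^a\big(\|u_j\|_Q+\omega_Q\big).\tag{11}$$

For each cell $Q$, take a rescaled smooth cutoff $0\le\varphi_Q\le1$ that equals one on $Q$ and vanishes beyond a quarter of a side length from $Q$. Put

$$\chi=1-\prod_{Q\ \rm bad}(1-\varphi_Q).$$

Then $\chi=1$ on the bad cells. Because touching cells have comparable sides, $\chi$ vanishes outside $O_j$ and satisfies $|\nabla^i\chi|\lesssim|Q|^{-i/d}$ on every cell $Q$.

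Split the integral in (10) using $\chi$. The part with $1-\chi$ involves only good cells. By (11), (4), and Cauchy–Schwarz,

$$\Big|\int\beta(1-\chi)u_j\,d\mu\Big|\lesssim\tau A+\big(\tau A+A^2v^{2b'}\big)^{1/2}\sqrt E.\tag{12}$$

For the other part, ellipticity gives $\chi u_j=r[e]$ on $\mathcal X$, with $\|e\|\lesssim\|\chi u_j\|_{\mathbb T}$. Since $\chi u_j$ vanishes on $Z_j$, the vector $e$ is orthogonal to the selected columns. Hence

$$\int\beta\chi u_j\,d\mu=\langle e,(I-\Pi_j)G\beta\rangle\lesssim\sqrt E\,\|\chi u_j\|_{\mathbb T}.\tag{13}$$

Derivatives fall on $\chi$ only in good cells, where (11) holds. Lemma 3.2, (4), and (6) therefore give

$$\|\chi u_j\|_{\mathbb T}^2\lesssim\tau^2+\tau A+\Delta+\|u_j\|_{O_j}^2.$$

Smoothness gives $\|u_j-u_*\|_{\mathbb T}^2\lesssim D+\Delta$. Substituting these bounds and (8) into (10), (12), and (13), we find

$$E-D\le E_j\le\varepsilon E+C_1\sqrt E\,\big(D+\|u_*\|_{O_j}^2\big)^{1/2}.$$

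Here $\varepsilon\lesssim H^{-1/4}+M^bH^{-1/2}+n^{-b}$, and $C_1$ does not depend on $M$, $H$, or $n$. When $\varepsilon\le1/4$, it follows that

$$E/2\le(1+C_1^2)D+C_1^2\|u_*\|_{O_j}^2.$$

Sum this over the quiet steps and take expectations. By Step 3,

$$E/4\le(1+C_1^2)\,\mathbb ED+CE/M.$$

Choose $M$ so that the last term is at most $E/8$. Then choose $H$ and $n_0$ so that $\varepsilon\le1/4$. This proves (7).

*Step 5: Iteration.* From (7) and the monotonicity of $E_j$,

$$\mathbb EE_{t+n}\le(1-\eta)\,\mathbb EE_t+HB(n).$$

Fix an integer $q$ with $(1-\eta)^q\le\frac12 3^{-2b}$. Applying $q$ windows of length $\lfloor j/(2q)\rfloor$ gives

$$\mathbb EE_j\le\tfrac12 3^{-2b}\,\mathbb EE_{\lfloor j/2\rfloor}+CB(j)\qquad(2qn_0\le j\le k).$$

For $1\le j<2qn_0$, we have $E_j\le\|f\|^2\lesssim B(j)$. Since $B(\lfloor j/2\rfloor)\le3^{2b}B(j)$, induction yields $\mathbb EE_k\lesssim B(k)$. □

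Together with Proposition 4.1, the theorem shows that discarding $c-1$ candidates at every step costs only a constant factor in worst-case error. The algorithm needs no knowledge of $p$, $\beta$, or $\sigma$.

### 4.4 Regression from Random Examples

For a random sample we add one linear-time preprocessing step, which keeps the candidates apart. Let $L$ be a power of $2^d$ with $L\asymp\ell/\log^2\ell$. For each dyadic cube of volume $1/L$, put into $\mathcal X$ the first example that lies in the concentric cube of half the side. All $\ell$ examples are still used for scoring and fitting.

**Corollary 4.4.** *Let $\kappa$ be the Matérn kernel above, and let $f=\kappa*\beta_0$ with $\|\beta_0\|_p\le1$. Let the inputs be independent, with a density bounded above and away from zero. Let $\sigma>0$ and $ck\le L$. With probability $1-O(1/\ell)$ over the sample, SMC satisfies*

$$\mathbb E\|\hat f_k-f\|_{L^2}^2\lesssim k^{-2b}+(ck)^{-2b'}+\frac{k\log\ell}{\ell}.$$

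*The constants depend on $\kappa$, $\sigma$, and the density bounds.*

**Proof.** The set $\mathcal X$ exists with the stated probability, by a union bound. Write $\|\cdot\|_\kappa$ for the reproducing kernel norm, $\|\cdot\|_{\mathcal D}$ for the $L^2$ norm under the input distribution, and $\|\cdot\|$ for the empirical norm.

We use a standard consequence of the operator Bernstein inequality (see, for example, [5]). Suppose that $\sup|u|^2\le\mathcal N(\|u\|_{\mathcal D}^2+\lambda\|u\|_\kappa^2)$ for all $u$, and that $\ell\ge C\mathcal N\log(\ell/\lambda)$. Then, with probability at least $1-1/\ell$, all $u$ satisfy

$$\big|\|u\|^2-\|u\|_{\mathcal D}^2\big|\le\tfrac12\big(\|u\|_{\mathcal D}^2+\lambda\|u\|_\kappa^2\big).\tag{14}$$

Cauchy–Schwarz on the Fourier series gives $\mathcal N\lesssim\lambda^{-1/b}$. We may therefore take $\lambda\asymp(\log\ell/\ell)^b$.

Next we prove an inverse inequality of the kind in [21]. Let $u=\kappa*\nu$, where $\nu=\sum_{x\in\mathcal X}\nu_x\delta_x$. Testing $\nu$ against a sum of disjoint bumps of heights $\nu_x$ gives $\sum\nu_x^2\lesssim L^{2a}\|u\|_{L^2}^2$.

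In $\|u\|_\kappa^2=\sum_\omega\hat\kappa(\omega)|\hat\nu(\omega)|^2$, the frequencies $|\omega|\le L^{1/d}$ contribute $O(L^b\|u\|_{L^2}^2)$. For $R\ge L^{1/d}$, the large sieve inequality for separated points gives $\sum_{|\omega|\le R}|\hat\nu(\omega)|^2\lesssim R^d\sum\nu_x^2$. Summing over dyadic $R$, the remaining frequencies contribute $O(L^{1-b}\sum\nu_x^2)$. Altogether,

$$\|u\|_\kappa^2\lesssim L^b\|u\|_{L^2}^2.$$

As $\lambda L^b\to0$, (14) yields $\|u\|\asymp\|u\|_{L^2}\asymp\|\nu\|_{H^{-s}}$. By duality the sample columns are elliptic, with $r[e]$ the interpolant of minimal $H^s$ norm.

It remains to discretize $\beta_0$. Each tile of a cube $Q$ of volume $2^{Nd}/L$ contains one point of $\mathcal X$. By the choice of $N$ and the Hahn–Banach theorem, there are weights on these points that reproduce $\int_Q\beta_0u$ for all polynomials $u$ of degree below $s$. Their absolute sum is at most $2\int_Q|\beta_0|$.

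Let $\beta$ be $L$ times these weights. Hölder's inequality gives $\|\beta\|_{L^p(\mu)}\lesssim1$. The polynomial approximation in Lemma 3.2 gives

$$\|f-G\beta\|_{L^2}^2\lesssim\sum_Q\Big(\int_Q|\beta_0|\Big)^2|Q|^{2a}\lesssim L^{-2b'}.$$

Also $\|f-G\beta\|_\kappa\lesssim1$, so (14) gives $\|f-G\beta\|^2\lesssim(ck)^{-2b'}+1/\ell$. Apply Theorem 4.3, and use the equivalence of norms on $\hat f_k-G\beta$. □

To read off the value of $c$, put

$$\ell'=\ell/\log\ell,\qquad k_*=(\ell')^{1/(2b+1)},\qquad c_*=k_*^{\,b/b'-1}.$$

For $1\le c\le\lceil c_*\rceil$, the choice $k\asymp(c\ell')^{1/(2b'+1)}/c$ is admissible and gives

$$\mathbb E\|\hat f_k-f\|_{L^2}^2\lesssim(c\ell')^{-2b'/(2b'+1)}.$$

Apart from the logarithm, this is the best linear rate with $c\ell$ examples in place of $\ell$. At $c=c_*$ it becomes the minimax rate $(\ell')^{-2b/(2b+1)}$. Proposition 4.1 shows that, up to constants, neither fewer features nor fewer candidates in total can reach this accuracy.

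Few candidates are needed, since $c_*\le\ell^{1/(4b^2-1)}$. For the Laplace kernel in one dimension with $p=1$, about $\ell^{1/15}$ candidates improve the rate from $\ell^{-3/4}$ to $\ell^{-4/5}$, up to logarithms.

## 5 Cost of Supervision without Ellipticity

We now work in the population setting with $f=G\beta$ and $|\beta|\le1$, and assume only that the columns are smooth. Smoothness suffices for the rate $k^{-2b}$ under blind sampling [6] and under exhaustive SMC [11]. One might expect the same for the values of $c$ in between.

**Theorem 5.1.** *Fix $c\ge2$. Let $R_k$ be the supremum of $\mathbb E\|\hat f_k-f\|^2$ over all smooth families of columns with constant $\Lambda$, and over all $|\beta|\le1$. For each of SMC and SMA, with the corresponding exponent $\gamma$ in (2), and for large $k$,*

$$k^{-\gamma}\lesssim R_k\lesssim k^{-\gamma}(\log k)^{O(1)}.$$

*Here the constants may also depend on $c$.*

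**Proof of the upper bound.** Write $\lessapprox$ for inequality up to powers of $\log k$. Divide the run into $\lceil\log_2k\rceil+1$ windows of length $n\asymp k/\log k$. Only the $O(n)$ dyadic cubes of volume $\gtrsim1/n$ are used below. The events that we require fail with total probability $O(k^{-2b})$. This is harmless because $E_0\lesssim1$.

*Empty cubes.* Let $h(w)$ be the number of dyadic cubes of volume $w$ that contain no selected point after the first window. While $i$ such cubes are empty, a step fills one with probability at least $(iw)^c$. From any state, the expected time until fewer than $i$ remain is thus at most

$$\sum_{i'\ge i}(i'w)^{-c}\le2i^{1-c}w^{-c}.$$

Applying Markov's inequality on successive time intervals, we may assume that

$$h(w)\le\Big(\frac{C\log k}{nw^c}\Big)^{1/(c-1)}\quad\text{for all }w.\tag{15}$$

In particular, $h(w)=0$ unless $w\lessapprox n^{-1/c}$.

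*Active cubes.* Consider a later window with initial error $E>0$. For SMC, call $x$ active if $|r_j(x)|>\tau=C_0\sqrt E\,n^{-b}$. For SMA, call it active if its gain exceeds $C_0E/n$. For large $C_0$, at most $n/8$ steps select an active point.

Define quiet steps as before. The probabilities in Step 3 of Theorem 4.3 apply to both rules. Binomial and geometric tail bounds let us assume that at least $n/2$ steps are quiet, and that each cube of volume $w$ is entirely active in $O(\log k/w)$ of them.

An entirely active cube contains no selected point. Put $w_*=n^{-c/(2c-1)}\log^3k$. By (15),

$$\sum_{w>w_*}h(w)\frac{\log k}{w}=o(n).$$

Hence there is a set $J$ of at least $n/4$ quiet steps at which no cube of volume above $w_*$ is entirely active.

*Bounding the error.* Given $Y\subset\mathbb T$, form a partition by splitting a cube whenever its volume exceeds $1/n$ and $Y$ meets every tile of each of its children. We use sets $Y\supset Z_n$, for which (15) ensures that $\mathbb T$ is split. Then $Y$ meets all tiles of every cell. Each cell has volume $\asymp1/n$, or contains a cube $N+1$ levels down that misses $Y$.

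First take $Y=Z_n$. Lemma 3.2 gives $P_j\lesssim|Q|^a$ on each cell $Q$. For SMA, this bounds $|r_j|$ at the inactive points of $Q$ by $O(\sqrt{E/n}\,|Q|^a)$.

Now take $Y$ to be the inactive set at a step $j\in J$, which gives a finer partition. Applying Lemma 3.2 on its cells,

$$E_j=\int\beta r_j\le\int|r_j|\lesssim\Theta+n^{-b}\sqrt E+\sum_{Q\in\mathcal A_j}|Q|^{1+a}\|r_j\|_Q.\tag{16}$$

Here $\mathcal A_j$ consists of the cells of volume above $1/n$. Each of them contains an entirely active cube $N+1$ levels down, and so has volume $O(w_*)$. The term $\Theta$ accounts for the values at inactive points. For SMC, $\Theta=\tau$. For SMA, (15) gives

$$\Theta=\sqrt{E/n}\,\Big(n^{-a}+\sum_wh(w)w^{1+a}\Big)\lessapprox\sqrt{E/n}\,\big(n^{-a}+n^{-(1+a)/c}\big).\tag{17}$$

To control the last sum in (16), we use the Rademacher–Menshov argument. The residual at step $j$ differs from that at the start of the window by at most one dyadic block increment of each length. The increments of a given length are orthogonal in $\mathcal Y$, and their squared norms sum to at most $E$. Smoothness and Cauchy–Schwarz then give, for each $w$,

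$$\sum_{|Q|=w}\max_j\|r_j\|_Q^2\lesssim E\log^2k.$$

Average (16) over $J$. A cube of volume $w$ belongs to $\mathcal A_j$ for $O(\log k/w)$ of these steps, and at most $h(2^{-(N+1)d}w)$ such cubes ever do. By Cauchy–Schwarz and (15), the average of the last sum is

$$\lessapprox\frac{\sqrt E}{n}\sum_{1/n<w\lesssim w_*}w^a(nw^c)^{-1/(2c-2)}\lessapprox\sqrt E\,\big(n^{-b}+n^{-1/2}w_*^{\,b}\big).$$

The second inequality holds because a power of $w$ is largest at an end of its range. The right side is $\lessapprox\sqrt{En^{-\gamma_{\rm SMC}}}$.

We also have $\gamma_{\rm SMA}\le\gamma_{\rm SMC}$. Indeed, if $\gamma_{\rm SMC}<2b$, then $2b(c-1)>2c-1$. Hence $2b(c-1)^2>2c-1$, which rearranges to $2bc/(2c-1)>(2b+1)/c$.

Together with (17), this shows that for either rule each window takes the error from $E$ to at most $\sqrt{EB}$, where $B=n^{-\gamma}(\log k)^{O(1)}$. After $\lceil\log_2k\rceil$ windows the error is $O(B)$. □

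**Proof of the lower bound.** The proof of Proposition 4.1, with $\beta=1$, gives $R_k\gtrsim k^{-2b}$.

For the other terms, divide $\mathbb T$ into dyadic cubes and put $g_x=\psi_Q(x)t_Q$ for $x\in Q$, with vectors $t_Q$ chosen below. A few *special* cubes have volume $v$. The others are *decoys*, whose vectors carry a factor $\epsilon>0$. Since

$$\|r[e]\|_{\mathbb T}^2\asymp\sum_Q|Q|^{-2a}\langle e,t_Q\rangle^2,$$

both families below are smooth for small enough $\epsilon$, after rescaling by a constant. The vectors $e_0,e_1,\dots$ are orthonormal.

*SMA.* Take $v\asymp k^{-1/c}$ with $k(3v)^c\le1/2$, and let $\theta=(2k+2)^{-1/2}$. Two special cubes carry the vectors $v^a(\theta e_1\pm e_0)$. The decoys have volume at most $v/k$ and carry $\epsilon(e_1+\sqrt k\,e_i)$, $i\ge2$. Let $\beta$ be the indicator of the special cubes. Then $f$ is a multiple of $e_1$, with $\|f\|^2\asymp v^{2b+1}/k$.

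Suppose that $j\le k$ distinct decoys have been selected, and nothing else. The residual of $e_1$ then has $e_1$-coordinate and squared norm both equal to $\rho=k/(k+j)\ge1/2$. Relative to $\|f\|^2$, a fresh decoy has gain at least $\rho^2/(k+1)$. A special cube has gain at most $\theta^2\rho^2$, and a used decoy has none.

So a fresh decoy is selected unless all candidates fall in a set of measure at most $3v$. With probability at least $1/2$, this exception never occurs. Hence

$$R_k\gtrsim v^{2b+1}/k\asymp k^{-1-(2b+1)/c}.$$

*SMC.* We use a chain of differences, as in the lower bounds for first-order optimization [22]. Take $v\asymp k^{-c/(2c-1)}$ and $q=\lceil6ckv\rceil$, with the constant in $v$ small enough that $(2qv)^c\le v$. The special cubes are $q$ *links* carrying $v^a(e_{i-1}-e_i)$, $1\le i\le q$. The decoys have volume at most $qv/k$, and each carries its own vector $\epsilon e_i$ with $i>q$.

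Let $\beta=1$. Every unused decoy has a positive score almost everywhere on its cube. The part of $f$ in the chain is a constant times $v^{1+a}(e_0-e_q)$.

While some link is unselected, the selected links divide $\{0,\dots,q\}$ into at least two intervals. Let $I$ and $I'$ be the first and the last. The residual of $e_0-e_q$ is $1_I/|I|-1_{I'}/|I'|$. It has squared norm at least $1/q$, and at most two links have a nonzero score.

A link is therefore selected only if a candidate falls in one of these two, or if all candidates avoid the unused decoys. This has probability at most $2cv+(2qv)^c\le3cv$. The expected number of distinct links selected is at most $3ckv\le q/2$. With probability at least $1/2$, some link remains. Hence

$$R_k\gtrsim v^{2b+1}/q\asymp k^{-1-2bc/(2c-1)}.\qquad\square$$

Both examples come from kernels. The Gram kernel $\langle g_x,g_z\rangle$ has finite rank, and its operator square root is a smooth positive semidefinite kernel whose columns have the same inner products. Dividing the SMC score by $\sqrt{\kappa(x,x)}$ does not affect the second example, which uses only whether a score is zero.

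The theorem shows that SMA falls behind blind sampling exactly when $c>(2b+1)/(2b-1)$, and thus for every $c\ge3$. SMC does so exactly when $c>(2b-1)/(2b-2)$. For $b=4$ and the value $c=500$ used in [1], the exponents are about $1.02$ for SMA and $5.00$ for SMC, against $8$ for $c=1$. The loss comes from the lower tail of the scores, which the quantile argument ignores. Columns that will be needed later may score poorly now, and a larger $c$ makes them less likely to be picked up by chance.

## 6 Conclusions

For elliptic kernels, SMC with $c$ fresh candidates per step has the same worst-case accuracy, up to a constant, as the best choice of $k$ columns out of $ck$. With few candidates it reaches the minimax regression rate up to a logarithm, including on classes where linear kernel methods cannot. For kernels that are only smooth, the same device can lose a power of $k$, and we have found that power for both SMC and SMA.

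The analysis is confined to the torus and to integer $s$, and the random-design result thins the candidate set. The examples of Section 5 depend on $k$ and are not elliptic. For SMA on a fixed Matérn kernel, Theorem 5.1 gives only an upper bound, and we have not determined how the exact rate depends on $c$.
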